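# A Short Proof of the Polynomial Bound for VC Dimension of Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Karpinski–Macintyre theorem that a sigmoidal network with $\ell$ weights, $m$ computation nodes and gates of bounded degree has VC dimension $O((m\ell)^2)$. The proof counts critical points of a training loss, uses only multivariable calculus and linear algebra, and slightly improves the original explicit bound.

## Introduction

Let $\sigma(t)=1/(1+e^{-t})$. Networks with this activation function have finite VC dimension [MS93], and Maass [M93] asked for a polynomial bound. Karpinski and Macintyre [KM95] found one, quadratic in the product of the number $\ell$ of weights and the number $m$ of computation nodes. We prove their theorem in the following form, where $d$ bounds the degrees of the gates:

$$\text{VC-dim}<\frac{m\ell(m\ell-1)}{2}+3m\ell\log_2(8m\ell d).$$

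The proofs we know of ([KM95], [KM97], [AB99, Chapters 7–8], [TFZZ26, Appendix C]) follow one route, modelled on [GJ95]. They put an arrangement of hypersurfaces in general position, bound its cells by the components of its intersections as in Warren [W68], and quote Khovanskii's theory [K91] to count those components. Lotz and Natarajan [LN26] recently gave a direct proof of Khovanskii's bound.

Our proof needs neither Warren's theorem nor Khovanskii's, and it counts no connected components. It has two steps.

1. Training on a labelling gives weights which realize it and which solve a nondegenerate system involving at most $\ell$ of the samples (2.1).
2. Each equation of such a system can be exchanged for a polynomial in sigmoids, keeping at least half of the solutions (2.2–2.3). Bézout's inequality, proved in Section 1, then applies.

Section 3 combines the steps. In 2.4 we also reprove, independently of the rest, the general bound for smooth formulas [KM95, Theorem 7].

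The first step combines Warren's generic levels and the critical point method [M64] with ideas from optimization and learning: quadratic penalties [C43], support vectors [CV95] and sample compression [LW86]. The second rests on Khovanskii's idea of replacing an equation by a Jacobian, iterated in a fixed space as in [BS07]. Our simplification is to damp the Jacobian by $\prod\sigma'$ and follow a flow until the damped Jacobian is small. This removes the compactification, the smoothing of curves and the classification of 1-manifolds used in [LN26], which treats general Pfaffian systems.

## 1 Analytic Preliminaries

Smooth means $C^\infty$, and $\log$ has base 2. A family of sets *shatters* a finite set if it cuts out all of its subsets. Its *VC dimension* is the supremum of the sizes of the sets it shatters. We use the standard estimate

$$\sum_{j\le \ell}\binom nj q^j\le\left(\frac{qen}{\ell}\right)^\ell\qquad(n\ge\ell\ge1,\ q\ge1).\tag{1}$$

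*Definition.* Let $F:\mathbf R^p\to\mathbf R^q$ be smooth, with Jacobian matrix $F'$. A point $c$ is a *regular value* if $F'$ has rank $q$ at every point of $F^{-1}(c)$. For $p=q$, a zero of $F$ is *nondegenerate* if $F'$ is invertible there.

Besides the inverse function theorem, and the fact that a bounded smooth vector field on $\mathbf R^p$ has a flow defined for all time, we need two classical results.

**Theorem 1** (Sard; see [M65]). Almost every point of $\mathbf R^q$ is a regular value of $F$.

*Note:* For $q>p$ this says that the image of $F$ has measure zero. The bound for networks uses only the elementary case $q\ge p$.

**Theorem 2** (Bézout). A polynomial map $Q:\mathbf R^r\to\mathbf R^r$ with $\deg Q_i\le d_i$, where $d_i\ge1$, has at most $d_1\cdots d_r$ nondegenerate zeros.

*Proof.* We count dimensions, in the spirit of [W96] and [BSVX21]. Take $N$ nondegenerate zeros and a linear form $\lambda$ that separates them. By the inverse function theorem, $\lambda$ takes at least $N$ values on $Q^{-1}(c)$ for every $c$ near $0$. So a polynomial identity $\sum_{k<N}R_k(Q)\lambda^k=0$ forces every $R_k$ to vanish near $0$, hence identically. Thus the products $\lambda^kQ_1^{a_1}\cdots Q_r^{a_r}$ with $0\le k<N$ are linearly independent.

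As $T\to\infty$, the number of these products with $\sum a_id_i\le T$ is asymptotic to $NT^r/(r!\,d_1\cdots d_r)$. They lie in the space of polynomials of degree at most $T+N$, whose dimension is asymptotic to $T^r/r!$. Hence $N\le d_1\cdots d_r$. $\square$

## 2 The Main Result

### 2.1 From sign vectors to equations

Let $f_1,\dots,f_n:\mathbf R^\ell\to\mathbf R$ be smooth, with $n\ge\ell$. A point $y$ *realizes* $\epsilon\in\{\pm1\}^n$ if $\epsilon_if_i(y)>0$ for all $i$. Consider the maps $E:\mathbf R^\ell\to\mathbf R^\ell$ of the form

$$E(y)=y-a+K\sum_{i\in I}\bigl(f_i(y)-b_i\bigr)\nabla f_i(y),\qquad |I|\le\ell,\tag{2}$$

where $I\subseteq\{1,\dots,n\}$, $a\in\mathbf R^\ell$ and $K,b_i\in\mathbf R$.

**Lemma 3.** If every map (2) has at most $Z$ nondegenerate zeros, then at most $(2en/\ell)^\ell Z$ sign vectors are realized.

*Proof.* For each realized $\epsilon$ fix a point $w_\epsilon$ realizing it, and let $\rho=1+\max|w_\epsilon|$. We make three choices, in order.

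(a) Choose margins $c_i$ with $0<c_i<\min_\epsilon|f_i(w_\epsilon)|$ so that no $y$ satisfies more than $\ell$ of the equations $|f_i(y)|=c_i$. Almost every choice works, since smooth maps $\mathbf R^\ell\to\mathbf R^{\ell+1}$ have images of measure zero.

(b) By compactness, choose $0<\delta<\min c_i$ so that no $y$ with $|y|\le\rho+1$ satisfies more than $\ell$ of the inequalities $\bigl||f_i(y)|-c_i\bigr|\le\delta$. Put $K=\rho^2/\delta^2$.

(c) Choose $a$ with $|a|<1$ to be a regular value of each of the finitely many maps $y\mapsto y+K\sum_{i\in I}(f_i-b_i)\nabla f_i$ with $|I|\le\ell$ and $b_i=\pm c_i$.

The maps (2) with these data have only nondegenerate zeros. By (1) they have at most $(2en/\ell)^\ell Z$ zeros altogether. It suffices to show that each realized $\epsilon$ is realized by one of these zeros.

Write $t_+=\max(t,0)$. The loss

$$L(y)=|y-a|^2+K\sum_{i=1}^n\bigl(c_i-\epsilon_if_i(y)\bigr)_+^2$$

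is $C^1$ and tends to infinity with $|y|$, so it has a minimum point $y$. From $L(y)\le L(w_\epsilon)=|w_\epsilon-a|^2\le\rho^2$ we get

$$|y|\le\rho+1,\qquad \epsilon_if_i(y)\ge c_i-\delta>0\quad\text{for all }i.$$

So $y$ realizes $\epsilon$, and by (b) the set $I=\{i:\epsilon_if_i(y)<c_i\}$ has at most $\ell$ elements. Finally,

$$0=\tfrac12\nabla L(y)=y-a+K\sum_{i\in I}\bigl(f_i(y)-\epsilon_ic_i\bigr)\nabla f_i(y).\qquad\square$$

### 2.2 Exchanging one equation

For $u\in\mathbf R^r$ put $\pi(u)=\sigma'(u_1)\cdots\sigma'(u_r)$. Then $0<\pi<1$, and $\pi(u)\to0$ as $|u|\to\infty$.

**Lemma 4.** Let $F:\mathbf R^r\to\mathbf R^r$ be smooth, with $F'$ bounded and with at least $N\ge1$ nondegenerate zeros. Put $h=\pi\det F'$. For each index $j$ there is a constant $\lambda$ such that replacing $F_j$ by $h-\lambda$ gives a map with at least $N/2$ nondegenerate zeros.

*Proof.* Let $X$ be the vector of cofactors of row $j$ of $F'$. For any smooth $g$, the function $X\cdot\nabla g$ is the Jacobian determinant of $F$ with $F_j$ replaced by $g$. The field $X$ is bounded, so it has a flow $\phi_t$ defined for all $t$. Along this flow each $F_i$ with $i\ne j$ is constant, and $F_j$ has derivative $\det F'$.

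Fix $N$ nondegenerate zeros $p$. By Theorem 1, choose $0<\eta<\min_p|h(p)|$ so that $\pm\eta$ are regular values of the $N$ functions $t\mapsto h(\phi_tp)$.

The set $\{|h|\ge\eta\}$ is compact, since $h\to0$ at infinity. So $F_j$ is bounded on it. While a trajectory stays in this set, $|\det F'|\ge\eta$, so $F_j$ moves monotonically at speed at least $\eta$. Hence the trajectory from $p$ must leave the set, and there is a first time $t_p>0$ at which $|h|=\eta$. Put $p^*=\phi_{t_p}p$.

We have $F_i(p^*)=0$ for $i\ne j$, and $(X\cdot\nabla h)(p^*)\neq0$ by the choice of $\eta$. So $p^*$ is a nondegenerate zero of the new map with $\lambda=h(p^*)\in\{\eta,-\eta\}$.

By strict monotonicity, $p$ is the first zero of $F_j$ met on flowing backwards from $p^*$. So the $N$ points $p^*$ are distinct. At least half of them give the same $\lambda$. $\square$

### 2.3 Counting zeros

Let $\mathcal S_D$ be the set of functions on $\mathbf R^r$ that are polynomials of degree at most $D$ in $\sigma(u_1),\dots,\sigma(u_r)$. These functions are bounded. Since $\sigma'=\sigma(1-\sigma)$, partial differentiation maps $\mathcal S_D$ into $\mathcal S_{D+1}$, and $\pi\in\mathcal S_{2r}$.

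**Theorem 5.** Let $F:\mathbf R^r\to\mathbf R^r$ be smooth, with all entries of $F'$ in $\mathcal S_D$, where $D\ge1$. Then $F$ has at most

$$2^{r(r-1)/2}\bigl(2r(D+2)\bigr)^r$$

nondegenerate zeros.

*Proof.* Suppose that $F$ has at least $N$, and put $T=r(D+2)$. Apply Lemma 4 for $j=1,\dots,r$ in turn, each time to the current map.

We claim that the $j$th new component lies in $\mathcal S_{2^{j-1}T}$. Assume this for the earlier ones. At step $j$, row $i$ of the Jacobian matrix has degree at most $2^{i-1}T+1\le 2^{i-1}T+D$ if $i<j$, and at most $D$ otherwise. So the matrix is bounded, Lemma 4 applies, and $h$ has degree at most

$$\sum_{i<j}2^{i-1}T+rD+2r=2^{j-1}T.$$

The final map has at least $N/2^r$ nondegenerate zeros. It is polynomial in the coordinates $\sigma(u_k)$, which map $\mathbf R^r$ diffeomorphically onto $(0,1)^r$. Theorem 2 gives

$$N/2^r\le\prod_{j=1}^r2^{j-1}T=2^{r(r-1)/2}T^r.\qquad\square$$

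### 2.4 General formulas

This subsection is not needed in Section 3.

Let $\Phi(x,y)$ be a Boolean combination of conditions $\tau_j(x,y)>0$ and $\tau_j(x,y)=0$, for $1\le j\le s$, where each $\tau_j$ is smooth in $y\in\mathbf R^\ell$. Let $\mathcal C_\Phi$ be the family of sets $\{x:\Phi(x,y)\}$. Suppose that $B\ge1$ has the following property: for every map with at most $\ell$ coordinates, each of the form $\tau_j(\alpha,\cdot)$, every fibre over a regular value has at most $B$ connected components.

Suppose that $\alpha_1,\dots,\alpha_n$ are shattered, with $n\ge\ell$. List the functions $\tau_j(\alpha_k,\cdot)$ as $f_1,\dots,f_{sn}$. There is a set $W\subset\mathbf R^\ell$ of $2^n$ points at which this list has pairwise different sign vectors in $\{-,0,+\}^{sn}$.

Choose $c_i>0$ with $2c_i$ smaller than every nonzero $|f_i(w)|$, $w\in W$. For $I\subseteq\{1,\dots,sn\}$ and $\kappa\in\{\pm1,\pm2\}^I$ put

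$$V_{I,\kappa}=\{y:f_i(y)=\kappa_ic_i\text{ for all }i\in I\}.$$

For empty $I$ this is $\mathbf R^\ell$. By Theorem 1 we may choose the $c_i$ so that all the other sets are fibres over regular values. Then $V_{I,\kappa}$ is empty if $|I|>\ell$, and has at most $B$ components otherwise.

For $w\in W$, let $C_w$ consist of the points $y$ such that, for every $i$, the values $f_i(y)$ and $f_i(w)$ lie in the same one of the intervals

$$(-\infty,-2c_i],\qquad[-c_i,c_i],\qquad[2c_i,\infty).$$

The sets $C_w$ are nonempty, closed and pairwise disjoint.

We now use a maximality argument from real algebraic geometry (cf. [BPR06, Chapter 13]). Among the sets $V_{I,\kappa}$ meeting $C_w$, take one, $V$, with $|I|$ largest. At each point of $V\cap C_w$, every $f_i$ with $i\notin I$ lies in the interior of its interval, since otherwise $I$ could be enlarged. The remaining $f_i$ are constant on $V$. So $V\cap C_w$ is both open and closed in $V$, and $C_w$ contains a whole component of $V$.

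Different $w$ give different components, so by (1)

$$2^n\le B\,(4esn/\ell)^\ell\le B\,(16s)^\ell\,2^{n/2}.$$

The last step uses $et\le(2/\ln2)\,2^{t/2}\le4\cdot2^{t/2}$ with $t=n/\ell$. Taking logarithms proves:

**Theorem 6.** $\text{VC-dim}(\mathcal C_\Phi)\le2\log B+(8+2\log s)\ell$. $\square$

*Note:* For $s\ge2$ this implies the bound $2\log B+(17\log s)\ell$ of [KM95, Theorem 7]. For $s=1$ that bound needs an added multiple of $\ell$, since homogeneous halfspaces have $B=1$ and VC dimension $\ell$.

## 3 Application to sigmoidal neural networks

We use the model of [MS93] and [KM95], with the computation nodes listed in topological order. An *architecture* $A$ consists of:

a) input variables $x\in\mathbf R^k$ and weight variables $y\in\mathbf R^\ell$;

b) for each computation node $j=1,\dots,m$, a polynomial $P_j(x,y,z_1,\dots,z_{j-1})$ of degree at most $d$.

Here $m,\ell,d\ge1$. Node $j$ computes

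$$g_j(x,y)=P_j\bigl(x,y,\sigma(g_1(x,y)),\dots,\sigma(g_{j-1}(x,y))\bigr).$$

The VC dimension of $A$ is that of the family of sets $\{x:g_m(x,y)>0\}$, $y\in\mathbf R^\ell$.

Put $r=m\ell$. Given inputs $\alpha_1,\dots,\alpha_n$ and a real number $\theta$, let $f_i(y)=g_m(\alpha_i,y)-\theta$.

**Lemma 7.** For these $f_i$, every map (2) has at most $2^{r(r-1)/2}(8mrd)^r$ nondegenerate zeros.

*Proof.* Write $z_{ij}(y)=\sigma(g_j(\alpha_i,y))$ for $i\in I$ and $j<m$. At the input $\alpha_i$, the chain rule gives

$$\nabla_y g_j=\nabla_yP_j+\sum_{p<j}\frac{\partial P_j}{\partial z_p}\,z_{ip}(1-z_{ip})\,\nabla_y g_p .$$

By induction on $j$, this is a polynomial in $y$ and the $z_{ip}$ of degree at most $j(d+1)-2$. Hence $E(y)=Q(y,z(y))$ for a polynomial map $Q$ of degree at most

$$d+m(d+1)-2=(m+1)(d+1)-3\le4md-3.$$

Take any finite set of nondegenerate zeros of $E$, and a cube $(-R,R)^\ell$ containing it. Parametrize the cube by the diffeomorphism $Y(v)=\bigl(R(2\sigma(v_p)-1)\bigr)_{p\le\ell}$. As in [KM95], introduce an unknown $u_{ij}$ for each $i\in I$ and $j<m$. Consider the system

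$$\begin{aligned}u_{ij}-P_j\bigl(\alpha_i,Y(v),\sigma(u_{i1}),\dots,\sigma(u_{i,j-1})\bigr)&=0\qquad(i\in I,\ j<m),\\ Q\bigl(Y(v),\sigma(u)\bigr)&=0,\end{aligned}$$

where $\sigma(u)$ is taken coordinatewise. It has $\ell+(m-1)|I|\le r$ equations and equally many unknowns. All entries of its Jacobian matrix lie in $\mathcal S_{4md-2}$.

The first line has a unitriangular Jacobian matrix with respect to $u$, and it defines the graph $u_{ij}=g_j(\alpha_i,Y(v))$. On this graph the second line reads $E(Y(v))=0$. So our zeros of $E$ give distinct solutions of the system.

These solutions are nondegenerate. Indeed, a vector $(\dot v,\dot u)$ in the kernel of the Jacobian matrix is tangent to the graph, by the first line. The second line then gives $E'Y'\dot v=0$. So $\dot v=0$, and hence $\dot u=0$.

Theorem 5 with $D=4md-2$ finishes the proof, since its bound increases with the number of unknowns. $\square$

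**Theorem 8.** With $r=m\ell$,

$$\text{VC-dim}(A)<\frac{r(r-1)}2+3r\log(8rd).$$

*Proof.* Call the right side $U$, and suppose that $n=\lceil U\rceil$ inputs $\alpha_i$ are shattered. Note that $n\ge\ell$. Fix a weight vector $w$ for each of the $2^n$ subsets. Take $\theta>0$ smaller than every positive value among the $g_m(\alpha_i,w)$. Then the $f_i$ realize all $2^n$ sign vectors, and Lemmas 3 and 7 give

$$2^n\le(2en/\ell)^\ell\;2^{r(r-1)/2}\,(8mrd)^r.$$

Since $\log(8rd)\le3rd$, we have $n\le10r^2d$. Therefore $2en/\ell<64mrd\le(64rd)^m$, and

$$2^n<2^{r(r-1)/2}\,(512\,mr^2d^2)^r\le2^{r(r-1)/2}(8rd)^{3r}=2^U.$$

This contradicts $n\ge U$. $\square$

*Note:* The bound stated in [KM95, Section 3] is

$$\frac{r(r-1)}2+(2r+\ell)\log 2d+(3r+\ell)\log(2r+\ell+1)+(3r+\ell)\log(2d+1).$$

Its logarithmic terms sum to at least $r\log\bigl[(2d)^2(2r)^3(2d+1)^3\bigr]$. This is at least $3r\log(8rd)$, because $(2d+1)^3\ge16d$. So Theorem 8 implies the original bound for all $m$, $\ell$ and $d$.

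### 3.1 Pseudo-dimension

The pseudo-dimension of $A$ is the VC dimension of the family of sets $\{(x,t):g_m(x,y)-t>0\}$. Treating $t$ as a further input leaves $m$, $\ell$ and $d$ unchanged. So the bound of Theorem 8 also holds for the pseudo-dimension.
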